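# Efficient Confidence Intervals when the Directions of Many Effects are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the signs of control coefficients are worth for inference on one regression coefficient when the number of controls $p$ is comparable to, or far larger than, the sample size $n$. Unrestricted controls cost $p$ degrees of freedom. We show that sign-restricted controls cost $\Delta$, the statistical dimension of the cone they generate. We construct a confidence interval from the residual norm of a nonnegative least squares regression. Under normal errors it is valid in finite samples for every design and every correctly signed coefficient vector, with no bound on sparsity or magnitude. Asymptotically it attains the efficiency bound $\sigma/\sqrt{n-\Delta}$ simultaneously at all sufficiently sparse coefficient vectors, however large their nonzero entries. The limits of this result are sharp. With independent Gaussian controls of which $s$ matter, the optimal effective sample size is $(n-p/2)_+$ if $s\ll\sqrt n$ and $(n-p)_+$ if $s\gg\sqrt n$. With positively correlated controls that outnumber the observations by a power of $n$, it is $n$ if $s\log p\ll\sqrt n$ and zero if $s\log p\gg\sqrt n$.

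**Keywords:** confidence intervals, sign restrictions, many controls, efficiency bounds, statistical dimension

## 1 Introduction

A researcher estimating a causal effect by regression often has a long list of potential controls. Including all $p$ of them leaves $n-p$ degrees of freedom, and is impossible when $p\ge n$. Selecting among them gives a shorter confidence interval (CI), but its coverage then rests on a sparsity assumption. Ketz and McCloskey (2021), henceforth KM, observed that researchers often know the direction of each control's effect. For fixed $p$, they used this knowledge to shorten CIs when the control coefficients are near zero.

This paper asks what such knowledge is worth when there are many controls and an unknown few of them have large effects. We require coverage for every correctly signed coefficient vector, conditionally on the regressors. Sparsity may affect the length of a CI but not its validity.

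The answer has three parts.

1. **An efficiency bound.** The quantity $n-p$ is replaced by $n-\Delta$, where $\Delta$ is the expected explained sum of squares when standard normal noise is regressed on the controls by nonnegative least squares. This holds for an arbitrary matrix of controls.
2. **A simple CI that attains it.** To test a value of the coefficient, we add a multiple of the residualized regressor of interest to the null-restricted outcome. We reject if nonnegative least squares fits the result badly. This involves no model selection, and efficiency requires no eigenvalue condition.
3. **Sharp limits.** For Gaussian controls, finite valid CIs cease to exist when the population version of $\Delta$ passes $n$. Once the number $s$ of relevant controls satisfies $s\log(2+p/n)\gg\sqrt n$, no valid CI improves on the long regression in the worst case. In the leading designs our CI is efficient all the way up to this boundary.

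For example, an independent Gaussian control with a known sign costs half a degree of freedom. At $p=0.8n$, our CI is asymptotically 42% shorter than that of the long regression. At $p=1.5n$ the long regression does not exist, and our CI is twice as long as if the control coefficients were known. When the correlations among the sign-adjusted controls are bounded below by a positive constant, all of them together cost $O(\log p)$ degrees of freedom.

### 1.1 Relationship with the Literature

Debiasing and double selection give root-$n$ CIs with many controls under sparsity (e.g., Belloni, Chernozhukov and Hansen, 2014). Cai and Guo (2017) show that CIs cannot in general adapt to the degree of sparsity. Armstrong and Kolesár (2018) and Armstrong, Kolesár and Kwon (2020) prove the analogous result for magnitude bounds, using the same conditional notion of coverage as we do. KM point out that the latter results rely on a symmetric parameter space.

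KM's CIs intersect the long-regression interval with an affine bound that is optimal at zero, in the tradition of Cai and Low (2004). Cox (2024) gives a CI for one inequality that is never longer than the usual one. Both papers fix $p$ and need the long regression. We take from KM the affine benchmark and the use of zero as the least favorable coefficient vector.

Meinshausen (2013) and Slawski and Hein (2013) show that sign constraints can replace regularization in estimation. Carpentier et al. (2015) use positive semidefiniteness and a known trace to build adaptive confidence sets for matrices. Yi and Neykov (2021) and Fry (2026) give debiased inference in constrained high-dimensional models, with coverage that depends on accurate estimation of the nuisance parameter. To our knowledge, no earlier work attains an exact efficiency bound with many controls while covering over the whole orthant.

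The statistical dimension comes from conic geometry (Amelunxen et al., 2014); see also Meyer and Woodroofe (2000). Lemma 2 below is a form of known results in that literature (Kudô, 1963; McCoy and Tropp, 2014; Götze, Kabluchko and Zaporozhets, 2019), and the geometric transition at $p=2n$ goes back to Wendel (1962). Our converse uses random sparse alternatives, as do Cai and Guo (2017).

### 1.2 Outline of Paper

Section 2 constructs the CIs and gives their finite-sample properties. Section 3 covers implementation, efficiency and non-normal errors. Section 4 treats Gaussian controls and establishes sharpness. All proofs are in Appendix A.

We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function and $z_\xi$ for its $\xi$ quantile. Vector inequalities hold elementwise. Throughout, $Z\sim\mathcal N(0,I_n)$, $\alpha\in(0,1/2)$, $p\ge2$, and $\kappa>0$ is a fixed constant. A vector is $s$-sparse if it has at most $s$ nonzero entries.

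## 2 Normal Regression Problem

We observe
$$y=\beta d+X\delta+\sigma Z,\qquad \beta\in\mathbb R,\quad\delta\ge0,\tag{1}$$
where the design consists of $d\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$. For now $\sigma$ is known. A control with a negative effect is multiplied by $-1$, and an unrestricted control is entered twice with opposite signs.

A possibly randomized CI $[\tilde L,\infty)$ is *valid* if, given the design, it covers $\beta$ with probability at least $1-\alpha$ for all $\beta$ and all $\delta\ge0$. Its excess length is $\beta-\tilde L$.

Let $K=\{Xg:g\ge0\}$. Let $e(u)$ be the residual from projecting $u$ on $K$, that is, the nonnegative least squares residual, and put $R(u)=|e(u)|$. Both $e$ and $R$ are 1-Lipschitz and positively homogeneous, $R$ is convex, $X'e(u)\le0$, and $e(u)'u=R(u)^2$. Moreover,
$$R(u+Xg)\le R(u)\ \text{ for }g\ge0,\qquad R(\tilde u)\ge \frac{e(u)'\tilde u}{R(u)}\ \text{ for all }\tilde u\text{ if }R(u)>0.\tag{2}$$

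For a set $S$ of controls, let $K_S=K+\operatorname{span}(X_S)$ be the cone in which their signs are free, with projection $\Pi_S$. Taking expectations over $Z$ only, define
$$\Delta=n-E\,R(Z)^2,\qquad \Delta_S=E|\Pi_SZ|^2,\qquad \Lambda(\delta)=E\big[R(Z)^2-R(Z+X\delta/\sigma)^2\big].$$
Thus $\Delta=\Delta_\emptyset$ is the statistical dimension of $K$. The index $\Lambda(\delta)\ge0$ is the amount by which $\delta$ lowers the expected residual sum of squares, in units of $\sigma^2$. For every $S$,
$$\Lambda(\delta)\le\Delta_S-\Delta+2\sqrt{\Delta_S}\,|X_{S^c}\delta_{S^c}|/\sigma.\tag{3}$$
The right side does not depend on the size of the coefficients in $S$.

### 2.1 Basic Intuition

This subsection is heuristic. Let $\sigma=1$, let $d$ be standard normal and unrelated to $X$, and consider testing $\beta=0$ against $\beta>0$.

The test that is best at $\delta=0$ rejects for large $e(d)'y$. It corresponds to the bound in KM's Proposition 2(ii), and its standard error is $1/R(d)\approx(n-\Delta)^{-1/2}$. Its bias is conservative but linear in $\delta$, so one large coefficient can remove all of its power.

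One could instead reject for large $R(y)$, as in constrained inverse problems (see Batlle et al., 2025). This statistic refits the controls, so large coefficients do little harm. But it responds to $\beta$ only quadratically, and detects only effects of order $n^{-1/4}$.

Now consider $R(y+td)$. It equals the second statistic at $t=0$ and, after centering, tends to a multiple of the first as $t\to\infty$. At $\delta=0$,
$$R(y+td)\approx\sqrt{\{1+(t+\beta)^2\}(n-\Delta)},$$
and its standard deviation given the design is at most one. Its slope in $\beta$ at zero is $\sqrt{(n-\Delta)/(1+t^{-2})}$, which is nearly optimal for moderate $t$. Nonzero coefficients on a set $S$ can at worst replace $\Delta$ by $\Delta_S$. This lowers the statistic by an amount of order $t(\Delta_S-\Delta)/\sqrt n$, whatever their size. Intermediate values of $t$ therefore combine the advantages of both tests.

### 2.2 One-Sided Confidence Intervals

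When the controls predict $d$, we shift along a first-stage residual $r$ instead of $d$.

**Algorithm One-Sided.** Choose $t\ge1$ and a vector $r$ that depends only on the design. Let $c$ be the smallest $1-\alpha$ quantile of $R(Z+tr)$ given the design. Report $[L,\infty)$, where
$$L=\inf\Big\{b:\ R\Big(\frac{y-bd}{\sigma}+tr\Big)\le c\Big\}$$
and $\inf\emptyset=\infty$. ∎

The constant $c$ can be simulated, and $L$ is the value of one second-order cone program.

**Proposition 1.** *For every design, $r$ and $t$, the CI $[L,\infty)$ is valid. It can only grow if $\sigma$ is replaced by a larger number.*

The next result bounds excess length from both sides, again for every design.

**Proposition 2.** *(i) Put $u=Z+tr$, $\hat e=e(u+X\delta/\sigma)$ and $G=R(u)-|\hat e|$. Whenever $\hat e'd>0$,*
$$\beta-L\le\sigma\,\frac{c-R(u)+G}{\hat e'd/|\hat e|}.$$
*In addition, $P(c-R(u)>x)\le\Phi(z_{1-\alpha}-x)$ for all $x\ge0$.*

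*(ii) Let $d=X\pi+v$ be any decomposition, and let $b>0$ and $\delta\ge0$ satisfy $\delta+b\pi\ge0$. Every valid CI satisfies*
$$P_{\beta,\delta}(\beta-\tilde L\ge b)\ge\Phi\big(z_{1-\alpha}-bR(v)/\sigma\big).$$

### 2.3 Two-Sided Confidence Intervals

**Algorithm Two-Sided.** Apply Algorithm One-Sided with $\alpha/2$ in place of $\alpha$ to obtain $L$. Apply it again with $(-d,-r)$ in place of $(d,r)$ to obtain a lower bound $-U$ for $-\beta$. Report $[L,U]$. ∎

By Proposition 1, this CI has coverage at least $1-\alpha$. The results below apply to each endpoint, so their optimality statements hold among CIs that err with probability at most $\alpha/2$ on each side.

## 3 Large Sample Problem with Many Controls

### 3.1 Implementation

For $r$ one can use the residual from a lasso or any other regression of $d$ on $X$. A poor choice affects length only. We measure $d$ in units in which its first-stage error has variance one. With known $\sigma$, the choice $t=5$ then costs at most 2% in asymptotic excess length.

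An unknown $\sigma$ can be replaced by an upper confidence bound $\bar\sigma$ of level $1-\gamma$. By Proposition 1, coverage is then at least $1-\alpha-\gamma$. When $p\le(1-\kappa)n$, the chi-squared bound from the long regression satisfies
$$\bar\sigma\le\sigma\{1+O_p(n^{-1/2})\}.\tag{4}$$
The following bound is available for any $p$. Let $\mathrm{RSS}_J$ be the residual sum of squares from regressing $y$ on $(d,X_J)$, and put $\ell=\log(4/\gamma)$.

**Proposition 3.** *Let*
$$\bar\sigma^2=\min_J\frac{\mathrm{RSS}_J}{n-2\sqrt{n\ell}-3\ell-4-|J|(2+3\log p)},$$
*where $J$ ranges over any, possibly data-dependent, collection of sets with positive denominator. Then $P(\bar\sigma\ge\sigma)\ge1-\gamma$ for all $\beta$ and $\delta$. If the collection contains the support $S$ of $\delta$ and $|S|\log p=O(\sqrt n)$, then (4) holds.*

### 3.2 Asymptotic Properties

All quantities may now depend on $n$. To evaluate length, we describe how the design is generated and let probabilities average over it. The vectors $\delta$ and $\pi$ and the number $t$ are nonrandom, and $Z$ is independent of the design. None of the following conditions is needed for coverage.

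(i) $d=X\pi+v$, where $v$ and $X$ are independent and at least one of them has a law invariant under orthogonal transformations of $\mathbb R^n$. Also $|v|^2/n\to_p1$ and $|X\pi|^2=O_p(n)$.

(ii) $\Delta\le(1-\kappa)n$ with probability tending to one.

(iii) The support $T$ of $\pi$ satisfies $\Delta_T-\Delta=o_p(n)$, and $t|r-v|^2=o_p(\sqrt n)$.

Condition (i) allows an arbitrary fixed $X$ with normal first-stage errors, or Gaussian controls with non-normal first-stage errors. For fixed $t$, the last part of (iii) is the familiar $o_p(n^{-1/4})$ rate for the first-stage fit. Condition (iii) holds trivially if $\pi=0$ and $r=d$.

**Theorem 1.** *Suppose (i)–(iii) hold, and fix $x>0$.*

*(a) Along any sequence $\delta\ge0$ with $t\Lambda(\delta)=o_p(\sqrt n)$,*
$$\limsup_{n\to\infty}P\left(\beta-L\ge x\sigma\sqrt{\frac{1+t^{-2}}{n-\Delta}}\right)\le\Phi(z_{1-\alpha}-x).$$
*If $t\to\infty$, this remains true when $L$ is computed with any $\bar\sigma$ satisfying (4).*

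*(b) Along any sequence $\delta\ge0$ with $\min_{j:\pi_j<0}\sqrt n\,\delta_j/(\sigma|\pi_j|)\to\infty$, every sequence of valid CIs satisfies*
$$\liminf_{n\to\infty}P\left(\beta-\tilde L\ge\frac{x\sigma}{\sqrt{n-\Delta}}\right)\ge\Phi(z_{1-\alpha}-x).$$

When $t\to\infty$ the bounds coincide. A single CI then minimizes every excess length quantile above level $\alpha$ at all of these coefficient vectors at once. No valid competitor does better, even one tailored to the true $\delta$.

The condition in (b) is vacuous when $\pi\ge0$. Otherwise it excludes values of $\delta$ at which a control that negatively predicts $d$ has a coefficient near zero. Those are the points at which KM obtain their gains with fixed $p$. The gain in Theorem 1 has a different source and survives large coefficients.

### 3.3 Heteroskedastic and Non-Normal Errors

The simulated critical value uses normality. An analytic one avoids it, and loses nothing when $\Delta_S=o(\sqrt n)$.

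Replace $\sigma Z$ in (1) by $\varepsilon$. Let $\hat\varepsilon$ be the residual from regressing $y$ on $d$ and at most $\bar s\ge1$ controls, selected in any way. Put $\hat Q=\sum_ie_i(r)^2\hat\varepsilon_i^2$, fix $\tau>0$, and define
$$L^{\rm rob}=\inf\big\{b:\ R(y-bd+\tau r)^2\le|\hat\varepsilon|^2+\tau^2R(r)^2+2\tau z_{1-\alpha}\hat Q^{1/2}\big\}.$$

**Proposition 4.** *Let the design be nonrandom, with $|d|^2+|r|^2=O(n)$, $R(r)^2\ge\kappa n$ and $\max_i|e_i(r)|=O(n^{1/4})$. Let the $\varepsilon_i$ be independent and centered, with variances at least $\kappa$ and sub-Gaussian norms at most $1/\kappa$. Suppose $\bar s\log p=o(\sqrt n)$.*

*(i) $\liminf_n\inf_{\beta,\,\delta\ge0}P(L^{\rm rob}\le\beta)\ge1-\alpha$.*

*(ii) Suppose also that $r'd\ge\kappa n$, that the support $S$ of $\delta$ satisfies $\Delta_S+|\Pi_Sr|^2=o(\sqrt n)$, and that $|\hat\varepsilon|^2\le|\varepsilon|^2+o_p(\sqrt n)$. Then*
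$$L^{\rm rob}\ge\beta+\frac{r'\varepsilon-z_{1-\alpha}\operatorname{sd}(r'\varepsilon)}{r'd}-o_p(n^{-1/2}).$$

Up to the remainder, the last expression is the bound of a researcher who knows $\delta$ and uses $r$ as an instrument for $d$.

## 4 Application to Gaussian Controls

Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with smallest eigenvalue at least $\kappa$. For $\xi\sim\mathcal N(0,\Sigma)$, let $\hat g$ maximize $2\xi'g-g'\Sigma g$ over $g\ge0$. Put $q_j=P(\hat g_j>0)$ and $\Delta^*=\sum_jq_j$.

**Proposition 5.** *(i) $E\Delta\le\Delta^*$ and $\Delta=\min\{n,\Delta^*\}+O_p(\sqrt n)$. If $\Delta^*\ge(1+\kappa)n$, then every valid CI is the whole line with probability at least $1-\alpha-o(1)$, at every parameter value.*

*(ii) For every $S$,*
$$E(\Delta_S-\Delta)\le\kappa^{-1}\sum_{j\in S}\big[1+\min\{\Delta^*,\,2\log(1/q_j)\}\big].$$

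*(iii) If $\Sigma=I$, then $q_j=1/2$ and $\Delta^*=p/2$. If every entry of $\Sigma$ is at least $\rho>0$, then $\Delta^*\le2(1+\log p)/\rho$.*

Part (i) shows that the boundary in condition (ii) of Section 3.2 is in the right place. The next theorem does the same for the sparsity requirement.

**Theorem 2.** *Let $d\sim\mathcal N(0,I_n)$ be independent of $X$. Suppose $s\to\infty$ and $s\log(2+p/n)/\sqrt n\to\infty$. Then for every $x>0$ and every sequence of valid CIs,*
$$\sup_{\beta,\ s\text{-sparse }\delta\ge0}P\Big(\beta-\tilde L\ge\frac{x\sigma}{\sqrt n}\Big)\ge\Phi\Big(z_{1-\alpha}-x\sqrt{(1-p/n)_+}\Big)-o(1).\tag{5}$$
*This holds even if coverage is required only at $s$-sparse $\delta\ge0$.*

When $p<n$, the right side is the performance of the long regression, which ignores the signs.

To summarize, say that the *effective sample size* is $n_e$ if, for each $x>0$, the infimum of the left side of (5) over valid CIs equals $\Phi(z_{1-\alpha}-x\sqrt{n_e/n})+o(1)$. Knowing $\delta$ would give $n_e=n$.

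**Corollary 1.** *Let $d\sim\mathcal N(0,I_n)$ be independent of $X$, and let $s\to\infty$. Consider two cases.*

*(a) $\Sigma=I$ and $p/n$ has a finite limit.*

*(b) $p\ge n^{1+\kappa}$, and either all correlations are at least $\kappa$, or all equal a number $\rho$ with $n\rho/\log p\to\infty$.*

*The effective sample size is as follows.*

| | $s\log(2+p/n)/\sqrt n\to0$ | $s\log(2+p/n)/\sqrt n\to\infty$ |
|---|---|---|
| Case (a) | $(n-p/2)_+$ | $(n-p)_+$ |
| Case (b) | $n$ | $0$ |

In case (b), signs deliver the precision that debiasing methods obtain by assuming $s\log p=o(\sqrt n)$, while coverage no longer depends on that assumption. The correlation needed can be far smaller than the sampling error of a correlation coefficient.

Three questions remain open. We have not determined the optimum at the boundary between the two columns. The constant $n-\Delta$ with $\Delta$ proportional to $n$ is established only for normal errors. When $\sigma$ is unknown and $p/n$ has a limit in $[1,2)$, Proposition 3 costs a factor $\log p$ in the permitted sparsity in case (a).

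## A Technical Appendix

We use the Gaussian Poincaré inequality $\operatorname{Var}F(Z)\le E|\nabla F(Z)|^2$ and the concentration bound $P(F(Z)\le EF(Z)-x)\le\exp(-x^2/2)$ for 1-Lipschitz $F$. We also use Gaussian isoperimetry (Borell, 1975): the $x$-neighborhood of a set of probability $\Phi(a)$ has probability at least $\Phi(a+x)$. Without loss of generality, $\sigma=1$.

**Proof of (3).** Put $m=X_{S^c}\delta_{S^c}$. Squared distance to $K_S$ is convex with gradient $2(u-\Pi_Su)$, so
$$R(Z+X\delta)^2\ge\operatorname{dist}(Z+m,K_S)^2\ge\operatorname{dist}(Z,K_S)^2+2(Z-\Pi_SZ)'m.$$
Take expectations and use $E\operatorname{dist}(Z,K_S)^2=n-\Delta_S$ and $E|\Pi_SZ|\le\sqrt{\Delta_S}$. ∎

**Proof of Proposition 1.** By (2), $R(y-\beta d+tr)\le R(Z+tr)$, which is at most $c$ with probability at least $1-\alpha$.

The set $\mathcal A=\{u:R(u+tr)\le c\}$ is closed and convex, and has Gaussian probability above $1/2$. It therefore contains the origin. Hence $\bar\sigma\mathcal A$ increases with $\bar\sigma$, and so does $\{b:y-bd\in\bar\sigma\mathcal A\}$. ∎

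**Proof of Proposition 2.** (i) Let $w=\hat e/|\hat e|$. By (2), for every $b$,
$$R(y-bd+tr)\ge w'\{u+X\delta+(\beta-b)d\}=R(u)-G+(\beta-b)w'd.\tag{6}$$
Every $b$ in the set defining $L$ therefore satisfies $\beta-b\le\{c-R(u)+G\}/w'd$.

The $x$-neighborhood of $\{Z:R(Z+tr)<c-x\}$ lies in $\{Z:R(Z+tr)<c\}$, which has probability at most $1-\alpha$. Isoperimetry gives the second claim.

(ii) Write $v-e(v)=Xg$ with $g\ge0$. The parameter $(\beta-b,\ \delta+b\pi+bg)$ satisfies the sign restrictions, so under it $\{\tilde L\le\beta-b\}$ has probability at least $1-\alpha$. Its mean differs from the mean under $(\beta,\delta)$ by $-b\,e(v)$. The Neyman–Pearson lemma gives the result. ∎

**Proof of Proposition 3.** Let $P_J$ project on $\operatorname{span}(d,X\delta,X_J)$, which has dimension at most $|J|+2$. Then $\mathrm{RSS}_J\ge|Z|^2-|P_JZ|^2$.

By Lemma 1 of Laurent and Massart (2000), the events $\{\chi^2_k\le k-2\sqrt{kx}\}$ and $\{\chi^2_k\ge2k+3x\}$ each have probability at most $\exp(-x)$. Apply the first to $|Z|^2$ with $x=\ell$, and the second to each $|P_JZ|^2$ with $x=\ell+|J|\log p$. Since $\sum_Jp^{-|J|}\le3$, all the ratios defining $\bar\sigma^2$ are at least one with probability at least $1-4\exp(-\ell)=1-\gamma$.

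Finally, $\mathrm{RSS}_S\le|Z|^2=n+O_p(\sqrt n)$, which gives (4). ∎

The next lemma is used to prove Theorem 1. It takes the place of a restricted eigenvalue condition.

**Lemma 1.** *Let $C\supseteq K$ be closed and convex, with projection residual $e_C$. Put $f(u)=R(u)^2-|e_C(u)|^2$. Then $|e(u)-e_C(u)|^2\le f(u)$, and $\sqrt f$ is 1-Lipschitz.*

*Proof.* For every $m\in C$, the projection $m_C=u-e_C(u)$ satisfies $|u-m|^2\ge|u-m_C|^2+|m_C-m|^2$. Taking $m=u-e(u)$ gives the first claim. Since $\nabla f=2(e-e_C)$, it follows that $|\nabla f|\le2\sqrt f$. Thus $\sqrt{f+\eta}$ is 1-Lipschitz for every $\eta>0$. Let $\eta\to0$. ∎

**Proof of Theorem 1.** Put $\omega=\sqrt{1+t^2}$, $u_0=Z+tv$ and $e_0=e(u_0)$. Let $f_\delta$ and $f_T$ be the functions of Lemma 1 for $C=K-X\delta$ and $C=K_T$. Given $X$, we have $Ef_\delta(Z)=\Lambda(\delta)$ and $Ef_T(Z)=\Delta_T-\Delta$.

*Step 1.* We show that
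$$|e_0|=\omega\sqrt{n-\Delta}\,\{1+o_p(1)\},\qquad f_\delta(u_0)=o_p(t\sqrt n),\qquad e_0'd=t(n-\Delta)+o_p(tn).\tag{7}$$
These quantities depend only on inner products among $Z$, $v$ and the columns of $X$. If the law of $X$ is invariant, applying an independent uniformly distributed orthogonal matrix to $(Z,v)$ leaves the law of these inner products unchanged. We may therefore assume that $(Z,v)$ is jointly invariant and independent of $X$.

Then $u_0=k\tilde Z$, where $\tilde Z\sim\mathcal N(0,I_n)$ is independent of $X$ and $k=|u_0|/|\tilde Z|=\omega\{1+o_p(1)\}$. The Poincaré inequality gives $R(\tilde Z)=\sqrt{n-\Delta}+O_p(1)$. This proves the first part of (7).

With probability tending to one $k\ge1$. In that case homogeneity and (2) give
$$f_\delta(k\tilde Z)=k^2f_{\delta/k}(\tilde Z)\le k^2f_\delta(\tilde Z).$$
Markov's inequality given $X$ yields $f_\delta(u_0)=t^2\Lambda(\delta)\,O_p(1)$, which proves the second part.

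In the same way, $f_T(u_0)=o_p(t^2n)$. The residual $e_{K_T}(u_0)$ is orthogonal to $X\pi$, so Lemma 1 gives
$$|e_0'X\pi|\le f_T(u_0)^{1/2}|X\pi|=o_p(tn).$$
Next write $v=(v'u_0/|u_0|^2)u_0+v^\perp$, where $v'u_0/|u_0|^2=t\omega^{-2}\{1+o_p(1)\}$. Given $(X,u_0,|v^\perp|)$, the vector $v^\perp$ is uniform on a sphere in the orthogonal complement of $u_0$. Hence $e_0'v^\perp=O_p(|e_0|)$. Since $e_0'u_0=|e_0|^2$, the third part of (7) follows.

*Step 2.* We use the notation of Proposition 2. By Lemma 1 and the Lipschitz property of $e$,
$$|\hat e-e_0|\le t|r-v|+f_\delta(u_0)^{1/2}=o_p(t\sqrt n).$$
Since $|d|=O_p(\sqrt n)$, (7) implies that $w=\hat e/|\hat e|$ satisfies
$$w'd=(t/\omega)\sqrt{n-\Delta}\,\{1+o_p(1)\}.$$
Because $\sqrt{f_\delta}$ is 1-Lipschitz, with probability tending to one,
$$0\le G\le\frac{f_\delta(u)}{R(u)}\le\frac{2f_\delta(u_0)+2t^2|r-v|^2}{|e_0|-t|r-v|}=o_p(1).$$
Proposition 2(i) and the continuity of $\Phi$ now give (a) for known $\sigma$.

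*Step 3.* Let $t\to\infty$. By Proposition 1 we may replace $\bar\sigma$ by $\max\{\bar\sigma,1\}$. Since $w'X\delta\le0$, the argument for (6) gives
$$R\big((y-bd)/\bar\sigma+tr\big)\ge R(u)-G-(1-1/\bar\sigma)w'Z+(\beta-b)w'd/\bar\sigma.$$
We have $|\hat e/t-e(v)|\le(|\hat e-e_0|+|Z|)/t=o_p(\sqrt n)$ and $e(v)'Z=O_p(\sqrt n)$. Thus $w'Z=o_p(\sqrt n)$. By (4), the extra term is $o_p(1)$, and (a) follows as before.

*Step 4.* The argument for the first part of (7) also gives $R(v)=\sqrt{n-\Delta}\,\{1+o_p(1)\}$. For $b=x/\sqrt{n-\Delta}$, the condition in (b) ensures $\delta+b\pi\ge0$ with probability tending to one. Proposition 2(ii) gives (b). ∎

**Proof of Proposition 4.** (i) Write $\bar e=e(r)$ and $Q=\operatorname{Var}(\bar e'\varepsilon)$, which is of exact order $n$. Since $X\delta+\tau(r-\bar e)\in K$,
$$R(y-\beta d+\tau r)^2\le|\varepsilon+\tau\bar e|^2.$$
Coverage therefore holds whenever
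$$\bar e'\varepsilon\le z_{1-\alpha}\hat Q^{1/2}-(|\varepsilon|^2-|\hat\varepsilon|^2)/(2\tau).$$

If $J$ is the selected set, then $\hat\varepsilon-\varepsilon\in\mathcal V_J=\operatorname{span}(d,X\delta,X_J)$. For a nonrandom diagonal matrix $W$, let $P_J^W$ project on $W\mathcal V_J$. Then $|W\hat\varepsilon|^2\ge|W\varepsilon|^2-|P_J^WW\varepsilon|^2$.

There are at most $(p+1)^{\bar s}$ such subspaces, and the unit sphere of each has a $1/2$-net of size at most $5^{\bar s+2}$. A sub-Gaussian union bound gives, uniformly in $\delta$,
$$\max_J|P_J^WW\varepsilon|^2=O_p\big(\max_iW_{ii}^2\cdot\bar s\log p\big).\tag{8}$$
Taking $W=I$ yields $|\hat\varepsilon|^2\ge|\varepsilon|^2-o_p(\sqrt n)$. For $W=\operatorname{diag}(\bar e)$, Chebyshev's inequality gives $|W\varepsilon|^2/Q\to_p1$, so $\hat Q\ge Q\{1-o_p(1)\}$. Lyapunov's theorem for $\bar e'\varepsilon/\sqrt Q$ completes the proof.

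(ii) The assumption on $|\hat\varepsilon|^2$ and (8) imply $|\hat\varepsilon-\varepsilon|^2=o_p(\sqrt n)$, so $\hat Q/Q\to_p1$. Also $|r-\bar e|\le|\Pi_Sr|$, so $Q/\operatorname{Var}(r'\varepsilon)\to1$.

The function $|\Pi_Su|=\sup\{m'u:m\in K_S,\ |m|\le1\}$ is subadditive. By Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3), the mean of such a supremum at $u=\varepsilon$ is at most a constant times its mean at $u=Z$. Hence $u=\varepsilon+\tau r$ satisfies $|\Pi_Su|^2=o_p(\sqrt n)$.

By convexity of squared distance to $K_S$, for every $b$,
$$R(y-bd+\tau r)^2\ge|u|^2-|\Pi_Su|^2+2(\beta-b)(u-\Pi_Su)'d.$$
Here $(u-\Pi_Su)'d=\tau r'd+o_p(n)$. Insert this in the definition of $L^{\rm rob}$, expand $|u|^2$ and use $R(r)\le|r|$. ∎

The next lemma is used to prove Proposition 5. Let $\hat g^S$ maximize $2\xi'g-g'\Sigma g$ subject to $g_{S^c}\ge0$, and let $M_S$ be the maximum. Put $V_S=|S\cup\operatorname{supp}\hat g^S|$. We drop the subscript when $S=\emptyset$, so that $EV=\Delta^*$.

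**Lemma 2.** *Averaging over $X$ and $Z$, $\operatorname{dist}(Z,K_S)^2$ has the mixture law $\chi^2_{(n-V_S)_+}$. The variable $M_S$ has the mixture law $\chi^2_{V_S}$.*

*Proof.* Take $J\supseteq S$ with $|J|<n$. Regress $Z$ on $X_J$, with coefficient vector $h$ and residual $e_J$. Almost surely, every set of at most $n$ columns of $X$ is linearly independent. By the Kuhn–Tucker conditions, the events
$$\mathcal E_J=\{h_{J\setminus S}>0,\ X_{J^c}'e_J<0\}$$
partition $\{Z\notin K_S\}$ up to null sets, and the distance equals $|e_J|$ on $\mathcal E_J$.

Given $X_J$, the variable $|e_J|^2\sim\chi^2_{n-|J|}$ is independent of $h$. Given $(X_J,Z)$, the vector $X_{J^c}'e_J/|e_J|$ has the law of $\xi_{J^c}-E[\xi_{J^c}\mid\xi_J]$. Finally, $\Sigma_{JJ}^{1/2}h$ is spherically symmetric. So $|e_J|$ is independent of $\mathcal E_J$, and
$$P(\mathcal E_J)=P\big((\Sigma_{JJ}^{-1}\xi_J)_{J\setminus S}>0\big)\,P\big(\xi_{J^c}-E[\xi_{J^c}\mid\xi_J]<0\big).$$

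For every $J\supseteq S$, the Kuhn–Tucker conditions for $\hat g^S$ show that the two independent events on the right together characterize $S\cup\operatorname{supp}\hat g^S=J$, up to null sets. This proves the first claim. On that event $M_S=\xi_J'\Sigma_{JJ}^{-1}\xi_J$, a $\chi^2_{|J|}$ variable independent of the event. This proves the second. ∎

**Proof of Proposition 5.** Write $\xi=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. Then $\Sigma^{1/2}\hat g$ is the projection of $\zeta$ on the cone $\Sigma^{1/2}\mathbb R^p_+$, and $M=\hat g'\Sigma\hat g$.

(i) Lemma 2 gives $E\Delta=E\min\{n,V\}\le\Delta^*$. It also gives $\operatorname{Var}M=2\Delta^*+\operatorname{Var}V$, while the Poincaré inequality gives $\operatorname{Var}M\le4\Delta^*$. So $\operatorname{Var}V\le2\Delta^*$.

Now $R(Z)^2$ equals both $n-\Delta+O_p(\sqrt n)$ and $(n-V)_++O_p(\sqrt n)$, under the coupling in Lemma 2. Chebyshev's inequality for $V$ gives the formula for $\Delta$.

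If $\Delta^*\ge(1+\kappa)n$, then $P(Z\notin K)=P(V<n)\to0$. A closed convex cone other than $\mathbb R^n$ lies in a half-space, so $P(K\ne\mathbb R^n)\le2P(Z\notin K)\to0$. When $K=\mathbb R^n$, apply Proposition 2(ii) with the decomposition $v=d$ and let $b\to\infty$.

(ii) For every $n$, Lemma 2 gives $P(V\ge n)=P(Z\in K)\le P(Z\in K_S)=P(V_S\ge n)$. Thus $V_S$ stochastically dominates $V$, and
$$E(\Delta_S-\Delta)=E\min\{n,V_S\}-E\min\{n,V\}\le EV_S-EV=E(M_S-M).$$
Put $\nu=\Sigma\hat g-\xi$, so that $\nu\ge0$ and $\nu_j\hat g_j=0$. For $g$ with $g_{S^c}\ge0$,
$$\begin{aligned}2\xi'g-g'\Sigma g&=M-(g-\hat g)'\Sigma(g-\hat g)-2\nu'g\\&\le M-\kappa|g-\hat g|^2-2\nu_S'(g-\hat g)_S\le M+|\nu_S|^2/\kappa.\end{aligned}$$
Each $\nu_j$ is a 1-Lipschitz function of $\zeta$. Therefore $E\nu_j^2\le1+(E\nu_j)^2$ and $q_j\le P(\nu_j=0)\le\exp\{-(E\nu_j)^2/2\}$. In addition, $E\nu_j=E(\Sigma\hat g)_j\le E\sqrt M\le\sqrt{\Delta^*}$. These bounds give (ii).

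(iii) If $\Sigma=I$, then $\hat g_j=(\xi_j)_+$. If all entries of $\Sigma$ are at least $\rho$, then $g'\Sigma g\ge\rho(\sum_jg_j)^2$ for $g\ge0$, so $M\le\max_j(\xi_j)_+^2/\rho$. The maximum has mean at most $\int_0^\infty\min\{1,p\exp(-x/2)\}\,dx=2(1+\log p)$. ∎

The last lemma is used to prove Theorem 2. It shows that changing the frequencies of sparse positive coefficients can imitate a dense coefficient vector with arbitrary signs.

**Lemma 3.** *Let $m_1,\dots,m_k\in\mathbb R^n$, $a>0$ and $\lambda^0,\lambda^1\in\mathbb R_+^k$, and put $\theta=a(\lambda^1-\lambda^0)$. Let $N_j^i$ be Poisson variables with means $\lambda_j^i$, independent of each other and of $Z$. The total variation distance between the laws of*
$$Z+a\sum_jN_j^1m_j\qquad\text{and}\qquad Z+a\sum_jN_j^0m_j+\sum_j\theta_jm_j$$
*is at most $(\theta'H\theta)^{1/2}$, where $H$ is the positive semidefinite matrix with entries*
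$$H_{jl}=a^{-2}\{\exp(a^2m_j'm_l)-1-a^2m_j'm_l\}.$$

*Proof.* For $h\in[0,1]$, let $N_j^h$ be independent Poisson variables with means $\lambda_j^0+h\theta_j/a$. Put $W_h=\sum_j\{aN_j^h+(1-h)\theta_j\}m_j$. With $\phi$ the density of $Z$, the density of $Z+W_h$ is $E\phi(y-W_h)$.

For Poisson $N$ and bounded $F$, the derivative of $EF(N)$ in the mean is $E[F(N+1)-F(N)]$. The derivative of the density in $h$ is therefore $E[(\psi\phi)(y-W_h)]$, where
$$\psi(y)=\sum_j\frac{\theta_j}{a}\Big\{\exp\big(am_j'y-a^2|m_j|^2/2\big)-1-am_j'y\Big\}.$$
Its $L^1$ norm is at most $E|\psi(Z)|\le\{E\psi(Z)^2\}^{1/2}$. Direct calculation gives $E\psi(Z)^2=\theta'H\theta$ for every $\theta$. Integrate over $h$. ∎

**Proof of Theorem 2.** By passing to subsequences, we may assume that either $s/\sqrt n\to\infty$ or $s=O(\sqrt n)$.

In each case we define $\delta^i=aN^i/\sqrt n$ on the first $k$ controls, with $N^i$ as in Lemma 3, and set the other coefficients to zero. Both vectors will be $s$-sparse with probability tending to one, and $\delta^0$ will be independent of the design. It then suffices to prove the lower bound under the mixture $P_0$ with $(\beta,\delta)=(0,\delta^0)$. The vector $\delta^1$ may depend on the design, because coverage is conditional on it.

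We use the fact that shifting a mixture of $\mathcal N(\cdot,I_n)$ laws by a vector changes it in total variation by at most the norm of that vector.

*Case 1: $s/\sqrt n\to\infty$.* Fix $\eta\in(0,1)$. Let $J$ consist of the first $k=\min\{p,\lfloor(1-\eta)n\rfloor\}$ controls, and put $m_j=X_j/\sqrt n$.

The smallest singular value of an $n\times k$ standard normal matrix is at least $\sqrt n-\sqrt k-O_p(1)$ (Davidson and Szarek, 2001, Theorem II.13). So for some constant $C$, with probability tending to one, $x^2(X_J'X_J)^{-1}\preceq(C/n)I$ and $\max_{j\le k}|m_j|^2\le2$. We condition on such an $X$.

Regress $d$ on $X_J$ to write $d=X_J\hat\pi+\hat v$. Put $b=x/\sqrt n$ and $\vartheta=x\hat\pi$, so that
$$bd=\sum_j\vartheta_jm_j+b\hat v.$$
The vector $\vartheta$ is centered normal with covariance at most $(C/n)I$.

Take $a=(\sqrt n/s)^{1/2}\to0$ and $\lambda_j^0=s/(8k)$. Let $\theta_j$ be $\vartheta_j$ clipped to $[-a\lambda_j^0,a\lambda_j^0]$, and set $\lambda^1=\lambda^0+\theta/a\ge0$. Both intensity vectors sum to at most $s/4$, which gives the required sparsity.

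The clipping level is at least $1/(8a\sqrt n)$, so $\max_jP(\theta_j\ne\vartheta_j)\to0$. Both $\theta$ and $\vartheta-\theta$ have mean zero by symmetry. The Poincaré inequality, applied to their linear combinations, gives
$$\operatorname{Cov}(\theta)\preceq(C/n)I,\qquad\operatorname{Cov}(\vartheta-\theta)\preceq(C/n)\max_jP(\theta_j\ne\vartheta_j)\,I.$$
Since $H_{jj}=O(a^2)$, it follows that
$$E\,\theta'H\theta\le(C/n)\operatorname{tr}H=o(1),\qquad E\Big|\sum_j(\vartheta_j-\theta_j)m_j\Big|^2=o(1).$$

Let $P_1$ be the mixture with $(\beta,\delta)=(-b,\delta^1)$. By Lemma 3, given the design, $P_1$ is within $o_p(1)$ in total variation of $P_0$ shifted by $-b\hat v$. Coverage gives $P_1(\tilde L\le-b)\ge1-\alpha-o(1)$.

Under $P_0$, the component of $y$ along $\hat v$ is standard normal and independent of the rest of $y$, because $\hat v$ is orthogonal to $X_J$. The Neyman–Pearson lemma therefore gives
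$$P_0(\tilde L\le-b\mid d,X)\ge\Phi(z_{1-\alpha}-b|\hat v|)-o_p(1).$$
Finally, $|\hat v|^2/n\le(1-p/n)_++\eta+o_p(1)$. Take expectations, let $n\to\infty$, and then let $\eta\to0$.

*Case 2: $s=O(\sqrt n)$.* The hypothesis forces $p/n\to\infty$, so the required bound is $1-\alpha-o(1)$. Put
$$\ell=\min\{\log(p/n),\,n^{3/4}/s\},\qquad k=\lceil n\exp(\ell)\rceil\le p,\qquad a=\sqrt\ell/2,\qquad q=1-\Phi(a).$$
Then $\ell\to\infty$, $s\ell/\sqrt n\to\infty$ and $s\ell=o(n)$. For large $n$, $q\ge\exp(-\ell/4)$.

Since $\Sigma\succeq\kappa I$, we can write $X=X^\circ+\sqrt\kappa\,\Gamma$, where $\Gamma$ has independent standard normal entries and is independent of $(X^\circ,d)$. Define
$$\zeta=\Gamma'd/|d|,\qquad\tilde X=X-\sqrt\kappa\,d\zeta'/|d|,\qquad m_j=\tilde X_j/\sqrt n.$$
Then $\zeta\sim\mathcal N(0,I_p)$ is independent of $(d,\tilde X)$. Because $\log k=o(n)$, we have $\max_{j\le k}|m_j|^2\le2$ with probability tending to one. We condition on such an $\tilde X$.

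Take $\lambda_j^0=s/(4k)$ and $\lambda_j^1=\lambda_j^0\mathbf 1\{\zeta_j>a\}/q$. The entries of $\theta=a(\lambda^1-\lambda^0)$ are independent and centered, with variances at most $(a\lambda_j^0)^2/q$. Hence
$$E\Big[\theta'H\theta+\Big|\sum_j\theta_jm_j\Big|^2\Big]\le\frac{s^2\exp(2a^2)}{16kq}=O\{\exp(-\ell/4)\}.$$
By Lemma 3, given $(d,\tilde X,\zeta)$, the laws of $Z+\tilde X\delta^0$ and $Z+\tilde X\delta^1$ are within $o_p(1)$ in total variation. Both are mixtures from model (1), since
$$\tilde X\delta=\beta(\delta)d+X\delta,\qquad\beta(\delta)=-\sqrt\kappa\,\zeta'\delta/|d|.$$

As $\delta^0$ is independent of $\zeta$, we have $E|\beta(\delta^0)d|^2=\kappa E|\delta^0|^2=O(s\ell/n)\to0$. So the first law is within $o_p(1)$ of $P_0$.

Since $kq\to\infty$ and $s\to\infty$, the count $\sum_jN_j^1$ lies in $[s/5,s]$ with probability tending to one. On that event $\delta^1$ is $s$-sparse and
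$$\sqrt n\,\beta(\delta^1)\le-\frac{\sqrt\kappa\,a^2s}{5|d|}\to_p-\infty.$$
Coverage implies that $\tilde L\le-x/\sqrt n$ with probability at least $1-\alpha-o(1)$ under the second law. The same then holds under $P_0$. ∎

**Proof of Corollary 1.** The CI that is empty with probability $\alpha$ and the whole line otherwise attains $n_e=0$. The long regression attains $n-p$ when $p<n$. Together with Theorem 2, this proves the right column.

For the left column, first take case (a) with $\lim p/n\ge2$. Then $R(d)^2=o_p(n)$ by Lemma 2, and Proposition 2(ii) gives $n_e=0$.

In all remaining cases, Proposition 5 gives condition (ii) of Section 3.2, with $\Delta=p/2+o_p(n)$ in case (a) and $\Delta=o_p(n)$ in case (b). Together with (3), it also gives $E\Lambda(\delta)=O\{s\log(2+p/n)\}$ uniformly over $s$-sparse $\delta\ge0$. For equal correlations this uses $q_j=\Delta^*/p\ge1/(2p)$, which holds by symmetry and because $\Delta^*\ge P(\xi_1>0)$. Apply both parts of Theorem 1 with $\pi=0$, $r=d$ and $t^2=\sqrt n/\{s\log(2+p/n)\}$. ∎
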